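# How Much Asynchrony Can Be Verified? A Trichotomy for Oblivious Robots on a Ring

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a fixed number of oblivious robots that run a Presburger protocol on a ring of arbitrary size. Sangnier, Sznajder, Potop-Butucaru and Tixeuil showed that detecting a safety violation is in NP for synchronous and semi-synchronous robots, and undecidable for asynchronous ones. We determine what lies between these extremes. A scheduler is a finite automaton over look and move events. We assume that it can complete every pending move, and that it may start in any state in which no robot is active. Its *width* is the largest number of robots that act along a closed walk of the automaton on which some robot is always active. We prove that, for every scheduler with at least $k_0$ robots, where $k_0$ is an absolute constant, the problem is NP-complete at width 0, $\Sigma_2^p$-complete at width 1, and undecidable at every larger width. The lower bounds hold for collision avoidance. In particular, bounding the delays does not restore decidability. Collision avoidance is undecidable for one fixed, fair, periodic schedule in which no view is ever more than one move old.

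## 1 Introduction

We study anonymous, oblivious and disoriented robots [13] on a ring. A robot repeatedly looks at the positions of all the robots and then moves by at most one node. If other robots move between these two events, it acts on an outdated view.

Sangnier et al. [10] describe the protocol of such robots by a quantifier-free Presburger formula. They ask whether, on a ring of some size, a run leads from a configuration that is not bad to one that is. For synchronous and semi-synchronous robots they place this problem in NP. For 42 asynchronous robots they prove it undecidable.

Their undecidability proof uses an extreme form of asynchrony. One robot looks at the initial configuration and postpones its move until the others have simulated an entire computation. Since a run may start anywhere, this pending move is what certifies that the simulation started correctly. One may therefore hope that verification becomes decidable when views cannot get arbitrarily old. We show that this hope fails, and we identify the restriction that does give decidability.

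### 1.1 Related work

Model checking has exposed errors in published ring protocols of fixed size [2]. For rings of arbitrary size, the closest work is [10]. We keep its model, its use of a pending move as a certificate, and its observation that an unsafe run can be restarted shortly before the violation.

Aminof et al. [1] verify robots with persistent memory on families of graphs. They obtain decidability when the robots take a bounded number of turns, a restriction also known as context bounding [9]. Our positive result bounds the turns only between two moments at which no robot is active. Our negative result shows that this condition is necessary for every scheduler in our class, given enough robots.

Katreniak [5] and Kirkpatrick et al. [6] study bounded asynchrony in the design of convergence algorithms. In the model $b$-Async, at most $b$ activations of one robot occur during one activation of another. The model $b$-NestA of [6] also requires any two activations to be disjoint or nested. We are not aware of earlier work on parameterized verification under these schedulers.

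Our reduction starts from the undecidability of existential arithmetic with addition, divisibility and the relation $b=2^sa$, which goes back to Denef [4] and Pheidas [8].

### 1.2 Contributions

Call a moment *quiet* if no robot is between a look and the corresponding move. For finite-state schedulers that can complete pending moves and can start at any quiet state, and for at least $k_0$ robots, we obtain the following classification.

| Between two consecutive quiet moments | Width | Detecting a violation |
|---|---|---|
| boundedly many events | 0 | NP-complete |
| unboundedly many events, but boundedly many changes of acting robot | 1 | $\Sigma_2^p$-complete |
| unboundedly many changes of acting robot | $\ge2$ | r.e.-complete |

Thus $b$-NestA can be verified in NP for every $b$, whereas 1-Async cannot be verified at all.

The main difficulty is that the lower bound must hold for *every* scheduler of width at least 2. The scheduler may dictate the order of all events. It may force every delay to be short, so that the certificate must be passed from robot to robot forever. It may also let only two robots move repeatedly, which confines the computation to a plane. We therefore encode Hilbert's tenth problem by planar paths without crossings, and we show how to steer along these paths under any imposed order of events.

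The constant $k_0$ comes from a universal Diophantine equation, and we do not compute it. Four technical proofs are placed in the appendices.

## 2 Model of Robots and Schedulers

### 2.1 Formal model

A *QFP formula* is a Boolean combination of linear inequalities and congruences, with integer constants written in binary.

Fix the number $k$ of robots. A *configuration* on a ring of size $n\ge k$ is a vector $\mathbf p\in[0,n-1]^k$. The *clockwise view* of robot $i$ lists the $k$ gaps between consecutive robots, read clockwise from $i$. The zero gaps due to robots that share the node of $i$ are listed last. The *counterclockwise view* is defined symmetrically.

A *protocol* is a QFP formula $\phi(x_1,\dots,x_k)$ that is satisfied by at most one of the two views of a robot whenever these views differ. The set $\mathit{move}(\mathbf p,i)$ contains $+1$ if the clockwise view of $i$ satisfies $\phi$, and $-1$ if the counterclockwise view does. If neither does, it is $\{0\}$. Robot $i$ is *enabled* in $\mathbf p$ if $\mathit{move}(\mathbf p,i)\ne\{0\}$.

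### 2.2 Semantics under a scheduler

Robot $i$ alternates between two events. At a *look* $\mathsf L_i$ in configuration $\mathbf p$, it stores an element of $\mathit{move}(\mathbf p,i)$. At the next *move* $\mathsf M_i$, it adds this element to its position, modulo $n$. The interval between the two events is an *activation*. An *asynchronous run* is any interleaving of such events that starts with no activation in progress. This is the asynchronous semantics of [10].

**Definition 1.** A *scheduler* is a finite automaton $\mathcal S$ over the events, with at least one transition, in which every state $s$ carries a set $\mathrm{act}(s)$ of robots. A state is *quiet* if this set is empty and *busy* otherwise. We require the following.

- **(S1)** An $\mathsf L_i$-transition adds a robot $i\notin\mathrm{act}(s)$ to the set. An $\mathsf M_i$-transition removes a robot $i\in\mathrm{act}(s)$.
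- **(S2)** The initial states are exactly the quiet states, and every state is reachable.
- **(S3)** If $i\in\mathrm{act}(s)$, then some path from $s$ contains $\mathsf M_i$.

An *$\mathcal S$-run* is an asynchronous run whose events label a path from an initial state.

Condition (S2) reflects the convention of [10] that runs start from arbitrary configurations: what follows a quiet moment is itself a run.

**Definition 2.** Consider the subgraph of $\mathcal S$ induced by the busy states. For each strongly connected component, count the robots whose events label transitions inside it. The *width* of $\mathcal S$ is the largest of these counts.

The width is computable in polynomial time. It is 0 exactly when the number of events between consecutive quiet moments is bounded. It is at most 1 exactly when the number of changes of acting robot between such moments is bounded.

### 2.3 The problem under study

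For a fixed scheduler $\mathcal S$, an instance of $\mathsf{SAFE}_{\mathcal S}$ consists of a protocol $\phi$ and QFP formulae $\mathtt{Ring}(y)$ and $\mathtt{Bad}(x_1,\dots,x_k)$. The question is whether, for some $n$ satisfying $\mathtt{Ring}$, some $\mathcal S$-run leads from a configuration outside $\mathtt{Bad}$ to a configuration in $\mathtt{Bad}$. As in [10], the positive instances are the unsafe ones. A *collision* is a configuration satisfying $\bigvee_{i\ne j}x_i=x_j$.

**Theorem 1.** *There is a constant $k_0$ such that, for every scheduler $\mathcal S$ for $k\ge k_0$ robots, $\mathsf{SAFE}_{\mathcal S}$ is*

1. *NP-complete if $\mathcal S$ has width 0;*
2. *$\Sigma_2^p$-complete if $\mathcal S$ has width 1;*
3. *r.e.-complete, hence undecidable, if $\mathcal S$ has width at least 2.*

*The upper bounds hold for every $k$. The lower bounds hold when $\mathtt{Bad}$ is the set of collisions. The first needs only $k\ge2$, and the second only $k\ge9$.*

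## 3 Undecidability and hardness results

### 3.1 Mazes

A *maze with $d$ parameters* is a QFP formula that defines, for each $z\in\mathbb N^d$ with $z_1\ge1$, a set $G_z$ of directed unit edges of the grid $[-z_1,z_1]^2$. We write grid points as $(U,V)$, and we require that:

- each vertex has at most one incoming and one outgoing edge, and no edge occurs together with its reverse;
- the only edge that may touch the origin is $(0,0)\to(0,1)$;
- no edge leaves a vertex of the top row $V=z_1$.

The maze is *solvable* if, for some $z$, the path from the origin ends in the top row. It is *straight* if all its edges point upward and lie on the line $U=0$.

A *test* is one of the relations
$$\mathrm{Div}(a,b):\ 1\le a\le b\text{ and }a\mid b,\qquad \mathrm{Pow}(a,b):\ 1\le a\le b\text{ and }b=2^sa\text{ for some }s\in\mathbb N.$$
The next lemma is a form of the results of [4, 8] with a bounded number of variables. Appendix A proves it.

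**Lemma 1.** *For some fixed number of variables, it is r.e.-hard to decide whether a conjunction of a QFP formula and of tests with affine arguments has a solution in $\mathbb N$.*

**Lemma 2.** *(a) For some constant $d_0$, solvability of mazes with $d_0$ parameters is r.e.-hard. (b) Solvability of straight mazes with two parameters is $\Sigma_2^p$-hard.*

*Proof.* (a) Take a system as in Lemma 1, with tests on $(a_1,b_1),\dots,(a_m,b_m)$. The parameters are $z_1$ and the variables of the system. Put $O_i=b_1+\dots+b_{i-1}$ and $T=O_m+b_m$. We leave $G_z$ empty unless the QFP formula holds, $1\le a_i\le b_i$ for all $i$, and $z_1=2T+1$.

Let $F_i(x)=x+a_i$ if test $i$ is a Div test, and $F_i(x)=2x$ if it is a Pow test. The test holds exactly when the orbit of $a_i$ under $F_i$ contains $b_i$. Define a partial map $F$ by
$$F(O_i+x)=O_i+F_i(x)\quad\text{if }a_i\le x\text{ and }F_i(x)\le b_i,$$
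$$F(O_i+b_i)=O_{i+1}+a_{i+1}\quad\text{if }i<m.$$
This map is strictly increasing, and $a_1\le r<F(r)\le T$ on its domain. The orbit of $a_1$ under $F$ contains $T$ exactly when all the tests hold.

For each $r$ in the domain of $F$, draw the *lane*
$$(r,0)\to(r,r)\to(-r,r)\to(-r,-r)\to(F(r),-r)\to(F(r),0).$$
Also draw an exit path from $(T,0)$ up to $(T,z_1)$.

In the half-plane $V>0$, the lanes run along strictly nested rectangles, and the exit path lies outside all of them. In the half-plane $V<0$ they are also strictly nested, because $F$ is increasing. On the line $V=0$, the only contacts are between the end of lane $r$ and the start of lane $F(r)$, or the start of the exit path if $F(r)=T$.

Translate the picture by $(-a_1,0)$. The result satisfies the three conditions on mazes. Its edges are Presburger-definable, so quantifier elimination gives a QFP formula. The path from the origin follows the lanes $a_1,F(a_1),F^2(a_1),\dots$, and it reaches the top row exactly when all the tests hold.

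(b) Deciding a Boolean sentence $\exists\vec a\,\forall\vec b\ \theta(\vec a,\vec b)$ is $\Sigma_2^p$-complete [12]. Assume that both blocks have $m$ variables, and let $N$ be the product of the first $m$ primes. An integer encodes the assignment whose $j$-th bit is true when the $j$-th prime divides it. Every assignment is encoded by an integer in $[0,N-1]$. Include the edge $(0,s)\to(0,s+1)$ when $z_1=N$, $0\le s<N$, and $\theta$ holds for the assignments encoded by $z_2$ and $s$. This maze has polynomial size, and it is solvable exactly when the sentence is true. ∎

The core of the paper is the following simulation. Sections 3.2 to 3.4 prove it.

**Proposition 1.** *Let $\mathcal S$ be a scheduler of width at least 1 for $k\ge d+7$ robots. Given a maze with $d$ parameters, which must be straight if the width is 1, one can compute in polynomial time a protocol with the following properties.*

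1. *If the maze is solvable, then on some ring an $\mathcal S$-run leads from a collision-free configuration to a collision.*
2. *If the maze is not solvable, then no asynchronous run does so, on any ring.*

### 3.2 Extracting a relay from the scheduler

Choose a closed walk through busy states, with label $\gamma$. We take it to involve one robot if the width is 1, and at least two robots otherwise. By (S2), there is an infinite path with label $\alpha\gamma^\omega$ that starts in a quiet state and afterwards visits only busy states.

We shall *mark* some activations of this word. In the intended run, only marked activations displace a robot. Let $u_t$ be the robot that makes the $t$-th marked move. *Window $t$* is the part of the word between the $t$-th and the $(t+1)$-th marked moves, and window 0 is the part before the first one.

**Lemma 3.** *There is a marking with infinitely many marked moves such that:*

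- **(R1)** *Window 0 contains two marked looks. Every window $t\ge1$ contains exactly one, by a robot denoted $\ell_t$. Hence exactly one marked activation is in progress just after the $t$-th marked move. We denote its robot by $c_t$.*
- **(R2)** *A robot that has a marked look in a window has no unmarked look in that window.*
- **(R3)** *The sequence $(u_t,\ell_t,c_t)_{t\ge1}$ is ultimately periodic. The number of robots that make infinitely many marked moves is one if the width is 1, and at least two otherwise.*

Appendix B gives the proof.

Fix $t^*$ in the periodic part, and put $A=u_{t^*}$ and $C=c_{t^*}$. These two robots are distinct, and they are the ones that will collide. We name four distinct robots $A,A',B,B'$, called *pilots*, as follows.

- If $C$ makes infinitely many marked moves, put $B=C$.
- Otherwise $C$ has a marked activation that never ends. Put $A'=C$. If the width is at least 2, let $B\neq A$ be a robot that makes infinitely many marked moves.

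The remaining names are assigned arbitrarily. The other $k-4$ robots are called *registers*. By periodicity of $c_t$, a marked activation that never ends can occur only in the second case, and it then belongs to $C$.

Write $u_1u_2\cdots=\pi\sigma^\omega$, with $h=|\pi|\ge t^*$ and $P=|\sigma|$, where $P$ is a period of the sequence in (R3). Let $\nu_i$ be the number of occurrences of robot $i$ in $\sigma$.

At width 1, we have $\sigma=A^P$. At larger widths, both $A$ and $B$ occur in $\sigma$. By increasing $h$ we can then rotate $\sigma$ so that
$$\sigma\text{ begins with }A\text{ or }A',\text{ and the last pilot in }\sigma\text{ is }B\text{ or }B'.\tag{1}$$

Finally, put $K=10(P+h)$. All these objects depend only on $\mathcal S$.

### 3.3 The protocol

**The track.** In $G_z$, attach an infinite upward *ray* to every top-row vertex that has an incoming edge. Scale the result by $K$ and cut it into unit edges. Call this graph $\widehat G_z$. The origin counts as a vertex even if it is isolated.

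One period $\sigma$ will carry the robots along one edge of $\widehat G_z$. For $v=(U,V)\in\mathbb Z^2$, put $X=U+V$ and $Y=U-V$, and define
$$\xi_A(v)=X,\quad \xi_{A'}(v)=-X,\quad \xi_B(v)=Y,\quad \xi_{B'}(v)=-Y,$$
$$\xi_i(v)=X\bmod2\quad\text{for a register }i.$$
For a unit edge $e=(v,v')$, the *sign* $\varepsilon_i(e)=\xi_i(v')-\xi_i(v)$ is $\pm1$. On every upward edge, $\varepsilon_A=+1$ and $\varepsilon_C=-1$. Let $e_0$ be the edge $(0,-1)\to(0,0)$, and let $e_1$ be the edge $(0,0)\to(0,1)$.

We define two kinds of *points*. Each point has a displacement vector $\delta\in\mathbb Z^k$ and a list of enabled robots with directions. Below, $|w|_i$ is the number of occurrences of $i$ in $w$.

- There is an *entry point* $t$ for each $0\le t<h$, with
$$\delta_i=-\varepsilon_i(e_0)\,|\pi[t+1..h]|_i.$$
The enabled robots are those with a marked look in window $t$. Such a robot $\ell$ has direction $\varepsilon_\ell(e_0)$ if it occurs in $\pi[t+1..h]$ or does not occur in $\sigma$. Otherwise it has direction $\varepsilon_\ell(e_1)$.

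- There is an *edge point* $(e,j)$ for each edge $e=(v,v')$ of $\widehat G_z$ and each $0\le j<P$, with
$$\delta_i=\nu_i\,\xi_i(v)+\varepsilon_i(e)\,|\sigma[1..j]|_i.$$
The only enabled robot is $\ell=\ell_{h+j}$. It has direction $\varepsilon_\ell(e)$ if it occurs in $\sigma[j+1..P]$. Otherwise it has direction $\varepsilon_\ell(e^+)$, where $e^+$ is the edge that follows $e$, or $e$ itself if there is none.

In words, a robot is told the direction of its next marked move, which may take place only after other robots have moved. Two robots are enabled at entry point 0, and exactly one at every other point.

The *anchor* of an entry point is the origin. The anchor of $(e,j)$ is the tail of $e$.

**Placement on the ring.** Let $D\ge10PK(z_1+1)$ be an additional integer parameter. Order the robots as follows: first the registers, then $B'$, $A$, $C$, and last the remaining pilot. At rest, the $k-1$ gaps between them are
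$$\underbrace{K,\ K(z_1+1),\ \dots,\ K(z_d+1),\ KD,\ K,\dots,K}_{k-5\text{ gaps between registers}},\quad 10PD,\ 10PD,\ D,\ 10PD.$$
This is possible because $k\ge d+7$.

The *gap vector* of a point is obtained by shifting each robot $i$ by $\delta_i$ from its rest position. The point is *admissible* for $(z,D)$ if the resulting signed gap from $A$ to $C$, namely $D+\delta_C-\delta_A$, is at least 2.

A configuration *shows* an admissible point if, read from some robot in some direction, its first $k-1$ gaps form the gap vector of that point, and $n$ is at least three times their sum.

**Lemma 4.**

*(a) All gaps of an admissible point are at least 2. Every point that is not on a ray is admissible, and all its gaps exceed 2.*

*(b) A configuration shows at most one admissible point, for at most one pair $(z,D)$, and with only one choice of first robot and reading direction.*

*(c) Suppose that two configurations show admissible points, and that the position of each robot differs by at most one step between them. Then the two points have the same $(z,D)$, and their anchors lie in the same connected component of $\widehat G_z$.*

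Appendix C gives the proof.

The protocol is now the following. In a configuration that shows an admissible point, the robots in the enabled roles move in the prescribed directions, where $+1$ is the reading direction. In every other configuration no robot is enabled. By Lemma 4(b), this is well defined, and at most one view of each robot commands a move.

**Size of the formula.** The *type* of an entry point is its index. The type of $(e,j)$ consists of $j$, the directions of $e$ and $e^+$, and the residues modulo $K$ of the anchor $(U,V)$. There are constantly many types.

For a fixed type, the gap vector is an injective affine function of $(z,D,U,V)$, with coefficients that depend only on $\mathcal S$. Indeed, the register gaps give $z$ and $D$. Then $\delta_A-\delta_{A'}$ gives $X$, and $\delta_B-\delta_{B'}$ gives $Y$. At width 1 we have $U=0$, so $X$ suffices.

The presence of $e$ and $e^+$ in $\widehat G_z$ is expressed by constantly many copies of the maze formula. Substitute the inverse affine map into these copies, clear denominators, and add the integrality conditions. Then take the disjunction over the types, the role of the observer, and the reading direction. This yields a QFP protocol in polynomial time.

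### 3.4 Proof of Proposition 1

*Part 1.* Let $z$ solve the maze. The path of $\widehat G_z$ from the origin is infinite and ends with a ray. List the entry points and then the edge points along this path, and call their displacement vectors $\delta^0,\delta^1,\dots$. This sequence does not depend on $D$. The vector $\delta^t$ is obtained from $\delta^{t-1}$ by one step of robot $u_t$.

On the ray, $\delta^t_C-\delta^t_A$ is non-increasing and tends to $-\infty$. Choose $\tau\equiv t^*\pmod P$ so large that point $\tau-1$ is on the ray and
$$D:=1+\delta^\tau_A-\delta^\tau_C\ \ge\ 10PK(z_1+1).$$
We have $u_\tau=A$ and $c_\tau=C$. The gap from $A$ to $C$ is therefore 1 at point $\tau$ and 2 at point $\tau-1$. All points before $\tau$ are admissible, by monotonicity on the ray and by Lemma 4(a) elsewhere.

Take $n$ large enough for all these points to be shown. Place the robots clockwise as at point 0, each in its own role, and follow the schedule $\alpha\gamma^\omega$.

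We claim that the configuration shows point $t$ throughout window $t$, for every $t<\tau$. Suppose this holds at the start of each window up to $t$. In each of these windows, the enabled robots are those that have a marked look in it. By (R2), every unmarked look stores 0, so unmarked moves change nothing. By the definition of the directions, every marked look stores the sign of that robot's next step in the sequence $(\delta^t)$. Hence the next marked move leads to point $t+1$, and the claim follows by induction.

After the $\tau$-th marked move there is a gap of 1, so no robot is enabled. The only pending nonzero move belongs to $C$, and it equals $-1$. If $C=B$, this is because the next step of $C$ is on the ray. If $C=A'$, the move was stored at an entry point and equals $\varepsilon_C(e_0)=-1$. By (S3), the schedule can be continued until $C$ moves. Then $C$ collides with $A$.

*Part 2.* Consider an asynchronous run from a collision-free configuration, and stop it at its first collision. Call a look, and its activation, *effective* if the robot is enabled when it looks.

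We first show that some effective look takes place in a configuration that shows entry point 0. Suppose not. Then exactly one robot is enabled at each effective look. If an effective activation starts while no other one is in progress, the configuration stays unchanged until it ends, and no other robot is enabled meanwhile. By induction, effective activations never overlap. So every nonzero move is made from the configuration in which it was chosen. All gaps of that configuration are at least 2, so the move causes no collision. This is a contradiction.

Now consider the effective looks from such a look onward. Between two consecutive ones, each robot moves by at most one step, since a second nonzero move would require another effective look. By Lemma 4(c), all these looks see points with the same $z$, anchored in the component of the origin.

Each robot also moves by at most one step between the last effective look and the collision. That look therefore sees a gap of at most 2. By Lemma 4(a), it sees a point on a ray. The component of the origin is a directed path starting at the origin, and it contains a ray. Hence $z$ solves the maze. ∎

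### 3.5 The lower bounds

**Theorem 2.** *Let $\mathtt{Bad}$ be the set of collisions, and put $k_0=\max(d_0+7,9)$. Then $\mathsf{SAFE}_{\mathcal S}$ is r.e.-hard if $\mathcal S$ has width at least 2 and $k\ge k_0$. It is $\Sigma_2^p$-hard if $\mathcal S$ has width 1 and $k\ge9$. It is NP-hard whenever $k\ge2$.*

*Proof.* The first two claims follow from Lemma 2 and Proposition 1, with $\mathtt{Ring}$ always true.

For the third, use the protocol $x_1=1\wedge x_k>1\wedge\bigwedge_jx_j>0$. By Definition 1, some path from an initial state contains a move. Let $i$ be the first robot to move on it. On any ring of size $n>k$, place the robots on consecutive nodes with $i$ at one end. The move of $i$ then causes a collision.

Given a Boolean formula, let $\mathtt{Ring}(y)$ say that $y>k$ and that $y$ encodes a satisfying assignment, as in Lemma 2(b). The instance is positive exactly when the formula is satisfiable. ∎

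## 4 Decidability results and applications

Throughout Sections 4.1 to 4.3, $\mathcal S$ has width at most 1 and $k$ is arbitrary. Constants may depend on $\mathcal S$.

### 4.1 Reducing safety to runs of bounded shape

A *sweep* is a sequence of fewer than $n$ consecutive complete activations of one robot, with no other event in between, in which the robot always steps in the same direction.

**Lemma 5.** *A positive instance has a witness run that consists of a bounded number of single events and sweeps. At width 0, it has one that consists of a bounded number of events.*

*Proof.* Stop a witness run at its first bad configuration, and restart it at the last earlier quiet state. By (S2), the result is again a witness. All its inner states are busy, so it crosses each strongly connected component of the busy subgraph at most once. At width 0 its length is therefore bounded.

At width 1, the run consists of boundedly many single events and segments $(\mathsf L_i\mathsf M_i)^j$. Consider such a segment, from state $s$ to state $s'$. During it, robot $i$ walks on the ring while all the other positions and stored moves stay fixed. Let $J$ be the set of $j$ such that $(\mathsf L_i\mathsf M_i)^j$ labels a path from $s$ to $s'$. We may replace the walk by any walk allowed by the protocol that has the same endpoints and whose length is in $J$. Choose a shortest one.

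Since $J$ is ultimately periodic, there are constants $m_0$ and $m\ge1$ such that $j\in J\Leftrightarrow j+m\in J$ for all $j\ge m_0$. Suppose that the walk contains $m_0+m$ nonempty closed subwalks with no step in common. Among any $m$ of them, some nonempty subfamily has total length divisible by $m$. Deleting this subfamily leaves a shorter walk whose length is at least $m_0$ and still in $J$. This is a contradiction.

Now cut the walk at the first repetition of a position, and continue in the same way on the remainder. Every piece cut off contains a closed subwalk. The walk is therefore made of at most $m_0+m$ repetition-free walks, separated by single steps. A repetition-free walk on a ring is a sweep. ∎

### 4.2 Encoding in Presburger arithmetic

Once the order of the positions and their coincidences are fixed, the entries of a view are linear in the positions and in $n$. Since $k$ is fixed, the relation $a\in\mathit{move}(\mathbf p,i)$ is thus expressed by a QFP formula of size $O(|\phi|)$.

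A sweep of robot $i$ of length $\lambda<n$ in direction $a$ is allowed exactly when, for every $s$ with $0\le s<\lambda$, the step $a$ is allowed after robot $i$ has been displaced by $as$. The constraints that $\mathcal S$ imposes on $\lambda$ are ultimately periodic, hence quantifier-free.

By Lemma 5, an instance is positive exactly when one of constantly many formulae
$$\psi(\vec v)\ \wedge\ \bigwedge_r\forall s\ \psi_r(\vec v,s)\tag{2}$$
is satisfiable. Here $\psi$ and the $\psi_r$ are QFP formulae of polynomial size. The vector $\vec v$ has constant dimension, and it holds $n$, the intermediate positions and stored moves, and the lengths of the sweeps. Each $\psi_r$ has the form $0\le s<\lambda_r\Rightarrow\cdots$, where $\lambda_r$ is an entry of $\vec v$. At width 0 there is no $\psi_r$.

**Lemma 6.** *If (2) is satisfiable, it has a solution of polynomial bit size.*

Appendix D gives the proof.

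### 4.3 Results

**Theorem 3.** *$\mathsf{SAFE}_{\mathcal S}$ is in NP at width 0 and in $\Sigma_2^p$ at width 1.*

*Proof.* Guess one of the formulae (2) and a solution of polynomial size. Check $\psi$ directly. At width 1, also check each $\psi_r$ universally over $0\le s<\lambda_r$. ∎

At every width the problem is recursively enumerable, because each ring size gives a finite system. Together with Theorems 2 and 3, this proves Theorem 1.

### 4.4 Applications

Assume $k\ge k_0$. In each model below, an activation is the interval from a look to the corresponding move.

**Semi-synchronous rounds.** In a round, some robots look and then all of them move. This scheduler has width 0. The configurations visited inside a round are themselves semi-synchronous successors of the one at its start. We thus recover the semi-synchronous NP bound of [10].

**Bounded nesting.** In $b$-NestA, an outermost activation contains at most $b(k-1)$ others. The width is 0, so the problem is NP-complete for every fixed $b$.

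**Waiting for one robot or for two.** The scheduler that repeats blocks of the form $\mathsf L_1(\mathsf L_2\mathsf M_2)^*\mathsf M_1$ has width 1, so its problem is $\Sigma_2^p$-complete. With blocks of the form $\mathsf L_1(\mathsf L_2\mathsf M_2\mathsf L_3\mathsf M_3)^*\mathsf M_1$, the width is 2 and the problem is undecidable.

**Clock skew.** Split the robots into two nonempty groups, each acting synchronously. Shift one group by half a round, so that each group looks just before the other one moves. This deterministic scheduler has width $k$, so its problem is undecidable.

**Bounded delay.** Consider the single fair schedule
$$\mathsf L_1\,(\mathsf L_2\mathsf M_1\ \mathsf L_3\mathsf M_2\ \cdots\ \mathsf L_k\mathsf M_{k-1}\ \mathsf L_1\mathsf M_k)^\omega.\tag{3}$$
It has width $k$, and each activation contains at most one move of another robot. Part 2 of Proposition 1 covers all asynchronous runs, so the lower bound passes to every larger set of schedules.

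**Corollary 1.** *For $k\ge k_0$, collision avoidance is undecidable under every set of asynchronous schedules, finite-state or not, that contains the prefixes of (3). In particular, it is undecidable under $b$-Async for every $b\ge1$.*

## 5 Conclusion

For the schedulers of Definition 1 and sufficiently many robots, safety is decidable exactly when the robots take boundedly many turns between two quiet moments. The NP bound of [10] extends to all schedulers of width 0, and to no others unless $\mathrm{NP}=\Sigma_2^p$. A bound on the age of views does not suffice, because a chain of short overlapping activations can certify the start of a run as well as one long activation does.

We have not classified the schedulers of width at least 2 with fewer than $k_0$ robots. We also leave open a classification beyond finite-state schedulers, where the relay of Lemma 3 need not be periodic.

## A Proof of Lemma 1

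By the Davis–Putnam–Robinson–Matiyasevich theorem [7], there is a fixed integer polynomial $Q(e,\vec y)$ such that $\{e\in\mathbb N:\exists\vec y\in\mathbb N^m\ Q(e,\vec y)=0\}$ is r.e.-complete. With auxiliary variables, the equation becomes a fixed system of linear equations and products, in which $e$ is a constant. It suffices to express one product by tests and linear constraints. Since $z=xy$ is equivalent to $2z+y=(2x+1)y$, we may assume that the first factor is odd.

Define
$$\mathrm{Prod}(x,r,w):=\mathrm{Pow}(x,w)\wedge\mathrm{Pow}(x+1,w+r).$$
We claim that, if $x$ is odd and $r=2^s$, then $\mathrm{Prod}(x,r,w)$ is equivalent to $w=xr$. If $w=xr$, both tests clearly hold. Conversely, let $w=2^ax$ and $w+2^s=2^b(x+1)$. Then
$$x(2^a-2^b)=2^b-2^s.$$
If $a>b$, the left side is at least $2^b$, which is impossible. If $a<b$, then $s>b$, and the two sides have 2-adic valuations $a$ and $b$, which is also impossible. So $a=b=s$, and the claim holds.

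Now let $x$ be odd. We show that $z=xy$ holds exactly when there are $q,r,w$ satisfying
$$\mathrm{Pow}(1,q),\qquad q>x+y+1,\qquad \mathrm{Prod}(q+1,q,r+q),$$
$$\mathrm{Prod}(x,r,w),\qquad z<r-y,\qquad \mathrm{Div}(r-y,w-z).$$
The first four conditions say that $q>x+y+1$ is a power of two, that $r=q^2$, and that $w=xr$. They imply $xy<r-y$ and
$$w-z=x(r-y)+(xy-z).$$
If $z=xy$, the last two conditions follow. Conversely, these two conditions make $z$ and $xy$ congruent modulo $r-y$, with both in $[0,r-y)$. Hence $z=xy$. ∎

## B Proof of Lemma 3

Let $a_1$ be the activation that starts with the first event. Write $f_j$ for the time at which $a_j$ ends, possibly $\infty$, and let $f_0$ be a time just before the first event. As long as $f_j$ is finite, let $a_{j+1}$ be an activation that ends last among those that start before $f_j$. Let $\rho_j$ be the robot of $a_j$.

The state reached at time $f_j$ is busy, so $f_{j+1}>f_j$. Hence $a_{j+1}$ is in progress at time $f_j$, and $\rho_{j+1}\ne\rho_j$. Moreover, $a_{j+1}$ starts after $f_{j-1}$. This is trivial for $j=1$, and it follows from the choice of $a_j$ for $j\ge2$.

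Mark $a_1$. For each $j\geq1$ with $f_j$ finite, mark all the activations of $\rho_{j+1}$ that start between $f_{j-1}$ and $f_j$. The last of these is $a_{j+1}$. Apart from the very first look, the marked events in the time interval $(f_{j-1},f_j]$ then have the form
$$(\mathsf L_{\rho_{j+1}}\mathsf M_{\rho_{j+1}})^*\ \mathsf L_{\rho_{j+1}}\ \mathsf M_{\rho_j}.$$
This gives (R1) and (R2) for the windows in these intervals.

*Case 1: every $f_j$ is finite.* The marking is complete. Once $f_j$ lies beyond $\alpha$, the marked events after $f_j$ are determined by $\rho_{j+1}$ and by the position of $f_j$ in $\gamma$. So the marking is ultimately periodic. Since $\rho_{j+1}\ne\rho_j$ for all $j$, at least two robots make infinitely many marked moves. In particular, this case does not arise when $\gamma$ involves only one robot.

*Case 2: some $a_J$ never ends.* Choose robots $i$ and $i'$ that act in $\gamma$, distinct if possible. All their activations end, so both differ from $\rho_J$. Mark the first activation of $i$ that starts after $f_{J-1}$. Then mark the first activation of $i'$ that starts after this one ends, and continue alternately.

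Each new window contains one new marked look, which is the only look of that robot in the window. So (R1) and (R2) hold. Beyond $\alpha$, the marking after a marked move is determined by its position in $\gamma$ and by whose turn comes next. This gives (R3). ∎

## C Proof of Lemma 4

**Part (a).** The displacement of a register always lies in $[0,\max(P,h)]\subseteq[0,K/10]$. Each gap between registers is therefore within $K/10$ of its rest value.

At a point that is not on a ray, and at the first point of a ray, every robot satisfies
$$|\delta_i|\le2PK(z_1+1)\le D/5.$$
The gap from $A$ to $C$ then lies in $[3D/5,\,7D/5]$, and all gaps exceed 2.

Along a ray, this gap never increases, and it decreases by at least $\nu_A\ge1$ per edge. An admissible point on a ray is thus on one of its first $7D/5$ edges. Each edge changes each $\delta_i$ by at most $P$, so $|\delta_i|\le2PD$. The three gaps with rest value $10PD$ remain at least $6PD\ge60K$. This proves (a).

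**The reading is unique.** In a configuration that shows an admissible point, the $k$-th gap is at least twice the sum of the others. It exceeds every other gap by at least $K$. Of the two gaps next to it, the first gap is at most $1.1K$ and gap $k-1$ is at least $60K$. These facts determine the first robot and the reading direction. Rounding the register gaps to multiples of $K$ then determines $z$ and $D$.

Consequently the configuration determines $\delta$, up to the addition of a constant to all its entries. In particular, it determines
$$x=\delta_A-\delta_{A'}\quad\text{and}\quad y=\delta_B-\delta_{B'}.$$

Put $N_x=\nu_A+\nu_{A'}$ and $N_y=\nu_B+\nu_{B'}$. We have $N_x\ge1$, and at width at least 2 also $N_y\ge1$. If a point has an anchor with coordinates $(X,Y)$, then
$$|x/N_x-X|\le h\quad\text{and, at width at least 2,}\quad|y/N_y-Y|\le h.\tag{4}$$
At width 1, all anchors have $Y=-X$. Note also that the $\ell^\infty$ distance in the coordinates $(X,Y)$ equals the $\ell^1$ distance in the coordinates $(U,V)$.

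**Part (b).** It remains to show that the displacement vectors of two distinct points never differ by a constant vector.

Call a *piece* either the sequence of entry points followed by $\delta=0$, or the sequence of points on one edge $e$ followed by the vector given by the same formula with $j=P$. Along a piece, each robot moves monotonically according to a fixed sign, and $A$ and $A'$ have opposite signs. If two vectors of a piece differ by a constant, this constant is both nonnegative and nonpositive, hence zero. But some robot has moved between them, so they are not equal. Thus *distinct vectors of one piece never differ by a constant.*

*An entry point and an edge point.* Suppose they have the same $(x,y)$. By (4), the anchor of the edge point is within distance $2h<K$ of the origin. It therefore lies on the scaled copy of the edge $(0,0)\to(0,1)$. There $x\ge0$, with equality only at $(e_1,0)$, because $\sigma$ begins with $A$ or $A'$. Entry points have $x\le0$. So the edge point is $(e_1,0)$, whose vector $\delta=0$ belongs to the piece of the entry points. This case is settled.

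*Two edge points $(e,j)$ and $(e',j')$ with $e\ne e'$.* At width 1 we have $x=PV+j$, which separates them.

At larger widths, suppose they have the same $(x,y)$. In the coordinates $(X,Y)$, each edge is the diagonal of a unit square, and it joins the two corners with $X+Y$ even. Along the piece of this edge, $(x/N_x,y/N_y)$ moves monotonically inside the square from the tail to the head. The squares of $e$ and $e'$ are distinct, because no edge occurs with its reverse, and by assumption they intersect.

If the squares shared only a corner with $X+Y$ odd, then $e$ and $e'$ would be parallel at distance 1 in the grid. This is impossible after scaling by $K$. So $e$ and $e'$ share an endpoint $v$. By the degree condition, we may assume that $e$ enters $v$ and $e'$ leaves it.

The intersection of the two squares lies in the line $X=X(v)$ or in the line $Y=Y(v)$. By (1), the piece of $e$ reaches the second line only when its projection arrives at $v$. In both cases, then, the common projection lies on the first line. By (1) again, the piece of $e'$ is on that line only for $j'=0$. The vector of $(e',0)$ is the last vector of the piece of $e$, so this case is settled too.

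**Part (c).** All gaps in both configurations are at least 2, and each robot has moved by at most one step. So the cyclic order of the robots is unchanged, and each gap changes by at most 2. Since $K\ge20$, the margins established above give the same first robot, the same reading direction and the same $(z,D)$.

Each robot thus keeps its role, and $x$ and $y$ change by at most 2. By (4), the two anchors are at distance at most $2h+2<K$. Distinct components of $\widehat G_z$ are at distance at least $K$, so the anchors lie in the same component. ∎

## D Proof of Lemma 6

We use test points in the manner of Cooper [3]. Let $\Delta$ be the product of all the moduli in (2) and of the absolute values of all the nonzero coefficients of $s$ in its inequalities. The number $\Delta$ has polynomial bit size. Each inequality that involves $s$ compares it with a *threshold* $\theta(\vec v)$, an affine function whose coefficients have denominators dividing $\Delta$. Each $\psi_r$ has at least one threshold, coming from its guard.

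Between consecutive thresholds, and beyond the extreme ones, the truth of $\psi_r$ is $\Delta$-periodic in $s$. Hence $\forall s\,\psi_r$ holds exactly when $\psi_r$ holds at all the points $\lfloor\theta(\vec v)\rfloor+j$, where $\theta$ ranges over its thresholds and $|j|\le\Delta+1$.

Fix a solution of (2) and restrict $\vec v$ to its residue class modulo $\Delta^2$. That is, write $\vec v=\vec\rho+\Delta^2\vec w$, with the entries of $\vec\rho$ in $[0,\Delta^2)$. On this class, each $\lfloor\theta(\vec v)\rfloor$ is an integer affine function of $\vec w$ whose residue modulo $\Delta$ is constant. After the test points are substituted, every congruence has a constant truth value. Formula (2) becomes a Boolean combination of linear inequalities in $\vec w$, each of polynomial bit size.

Keep each of these inequalities, or its integer negation, according to its truth value at the fixed solution. They define a polyhedron that contains an integer point, and all its integer points give solutions of (2). Such a polyhedron contains an integer point whose size is polynomial in the dimension and in the largest size of a single defining inequality, however many inequalities there are [11, Section 17.1]. This point gives the required solution. ∎
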